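# A Short Proof of Metric Subregularity Under Normal $\omega(\cdot)$-Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**
Nacry, Nguyen and Venel proved that a multimapping between Banach spaces with closed and Clarke normally $\omega(\cdot)$-regular graph is metrically subregular under a quantitative openness condition. We prove their theorem with one application of Ekeland's principle and one separation of a ball from a convex cone, without subdifferential calculus. The argument requires $\omega$ to be nonnegative and nondecreasing, but not upper semicontinuous, and it gives metric regularity with an explicit constant. We also reprove their companion theorem on normally $\omega(\cdot)$-regular values by showing that its assumptions force the inverse image to be open.

**Keywords** Normal regularity · Metric regularity · Metric subregularity · Robinson-Ursescu theorem · Clarke tangent cone

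**Mathematics Subject Classification** 49J52 · 49J53

## 1 Introduction

Consider two Banach spaces $X,Y$, a multimapping $M:X\rightrightarrows Y$ with closed graph and a point $(\overline x,\overline y)$ of this graph. When the graph is convex, the theorem of C. Ursescu [15] and S.M. Robinson [13] deduces from the inclusion $\overline y\in\operatorname{int}M(X)$ the existence of a real $\gamma>0$ such that

$$d\big(x,M^{-1}(y)\big)\le\gamma\,d\big(y,M(x)\big)\quad\text{for all }(x,y)\text{ near }(\overline x,\overline y).\tag{1.1}$$

This property is called *metric regularity*. The weaker property obtained by fixing $y=\overline y$ is *metric subregularity*.

X.Y. Zheng and K.F. Ng [18] obtained results of this type in 2012 for prox-regular graphs in Hilbert spaces, and X.Y. Zheng and Q.H. He [16] treated $(\sigma,\delta)$-subsmooth graphs in 2014. S. Adly, F. Nacry and L. Thibault [1] then covered both classes with the notion of normal $\omega(\cdot)$-regularity, working under the openness condition

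$$B(\overline y,\beta)\subset M\big(B[\overline x,\alpha]\big).\tag{1.2}$$

In 2024, F. Nacry, V.A.T. Nguyen and J. Venel [12, Theorem 4.1] considered a Clarke normally $\omega(\cdot)$-regular graph, with $\omega\ge0$ nondecreasing and upper semicontinuous. They showed that if (1.2) holds for every $\overline x\in M^{-1}(\overline y)$ and

$$\beta>\frac\alpha\rho+\Big(1+\frac1\rho\Big)\,\omega\Big(\sqrt{\alpha^2+\beta^2}\Big),\tag{1.3}$$

then $M$ is metrically subregular at all these points with a common constant $\gamma<\rho$.

The only earlier proof of this theorem known to us is the one in [12], which is modelled on [1]. It starts from a sequence of points violating the conclusion. To each of them it applies a proposition of Zheng and Ng [17], which rests on Ekeland's principle and the sum rule for the Clarke subdifferential. It then estimates the resulting sequences of normals and passes to the limit twice.

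The proof below stays close to the convex case. Ekeland's principle gives a point $z=(u,v)$ of the graph from which the distance to a target $y$ cannot be reduced at a prescribed rate. If $v\ne y$, then (1.2) provides a whole ball of directions which reduce it faster, so none of them is tangent to the graph. Separating this ball from the tangent cone gives a normal which violates the $\omega(\cdot)$-regularity. We use no subdifferential, no criterion for metric regularity and no sequence of approximate solutions. Since the constants are fixed at the outset, upper semicontinuity of $\omega$ is not needed, and we obtain (1.1) itself for every

$$\gamma>\frac{\alpha+c}{\beta-c},\qquad\text{provided that }c:=\omega\Big(\sqrt{\alpha^2+\beta^2}\Big)<\beta.$$

The ingredients are classical, and our contribution is their direct combination. Applying Ekeland's principle on the graph is the usual way to prove tangential criteria for metric regularity; see J.-P. Aubin and H. Frankowska [2, 7]. The weighted maximum norm and the descent estimate used here are of the kind found in A.D. Ioffe [9] and in M. Ivanov and N. Zlateva [10, Theorem 7 and Lemma 9]. For convex graphs, descent along a chord appears in [8, Theorem 7.12]. The link between inequalities on normals and the distance from a chord to the tangent cone goes back to H. Federer [6]; see also [3, 14]. Finally, we use (1.2) to choose a point of the graph in the direction of the target, much as in [12].

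Section 2 collects the definitions and the standard results that we use. Section 3 contains the proof of the main theorem. Section 4 treats the companion result [12, Theorem 5.1], in which the regularity is imposed on the values of $M$.

## 2 Notation and Preliminaries

Vector spaces are real, and $\mathbb R_+:=[0,+\infty[$. In a normed space $Z$, we write $B(z,r)$ and $B[z,r]$ for the open and closed balls, and $\|\cdot\|_\star$ for the norm of the dual $Z^\star$. The distance from $z$ to a set $S$ is $d(z,S)$, with $d(z,\emptyset):=+\infty$, and $\operatorname{exc}(S,S'):=\sup_{z\in S}d(z,S')$. For $M:X\rightrightarrows Y$, we put

$$\operatorname{gph}M:=\{(x,y):y\in M(x)\}\quad\text{and}\quad M^{-1}(y):=\{x:y\in M(x)\}.$$

In $X\times Y$, balls, dual norms and normal regularity always refer to the norm $\|(x,y)\|_2:=(\|x\|^2+\|y\|^2)^{1/2}$.

### 2.1 Tangent and Normal Cones

Let $z\in S\subset Z$. A vector $q$ belongs to the *Clarke tangent cone* $T^C(S;z)$ if, for all sequences $z_n\to z$ in $S$ and $t_n\downarrow0$, there are $q_n\to q$ with $z_n+t_nq_n\in S$. This set is a convex cone containing $0$ (see [4, Sect. 2.4]). The *Clarke normal cone* is its polar,

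$$N^C(S;z):=\{z^\star\in Z^\star:\langle z^\star,q\rangle\le0\ \text{ for all }q\in T^C(S;z)\}.$$

The Mordukhovich limiting normal cone [11] is denoted by $N^L(S;z)$. It only occurs in the variants for Asplund spaces.

### 2.2 Normally $\omega(\cdot)$-regular Sets

The following notion comes from [1].

**Definition 2.1** Let $\omega:\mathbb R_+\to\mathbb R_+$ satisfy $\omega(0)=0$. A set $S\subset Z$ is *$C$-normally $\omega(\cdot)$-regular relative to* an open set $V$ if

$$\langle z^\star,z'-z\rangle\le\|z^\star\|_\star\,\omega(\|z'-z\|)\quad\text{for all }z,z'\in S\cap V\text{ and }z^\star\in N^C(S;z).$$

Replacing $N^C$ by $N^L$ defines *$L$-normal* $\omega(\cdot)$-regularity. We omit $V$ when $V=Z$.

### 2.3 Variational Tools

The main proof relies on the Hahn-Banach separation theorem and on Ekeland's principle [5], in the following forms.

**Theorem 2.1** (separation) *Let $A$ and $U$ be disjoint nonempty convex subsets of a normed space, with $U$ open. Then some $z^\star$ with $\|z^\star\|_\star=1$ satisfies $\sup_{q\in A}\langle z^\star,q\rangle\le\inf_{q\in U}\langle z^\star,q\rangle$.*

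**Theorem 2.2** (Ekeland) *Let $(E,d)$ be a complete metric space, $f:E\to\mathbb R_+$ be continuous and $z_0\in E$. Then there is $z\in E$ such that*

$$f(z)+d(z,z_0)\le f(z_0)\quad\text{and}\quad f(z)\le f(z')+d(z',z)\ \text{ for all }z'\in E.$$

The next optimality condition is needed only in Remark 3.1 and Sect. 4. It is Fermat's rule combined with the sum rule; see [4, Sect. 2.4] and [11, Theorem 3.36].

**Proposition 2.1** *Let $S$ be a closed subset of a Banach (resp. Asplund) space $Z$. If a convex Lipschitz function $g:Z\to\mathbb R$ attains its minimum over $S$ at $z$, then there is $z^\star$ in $N^C(S;z)$ (resp. $N^L(S;z)$) such that*

$$\langle z^\star,q\rangle\ge g(z)-g(z+q)\quad\text{for all }q\in Z.$$

## 3 Metric Regularity for Multimappings with Normally $\omega(\cdot)$-regular Graph

We work at a single point of the graph. The constants do not depend on that point, so the uniform statement of [12] will follow at once.

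**Theorem 3.1** *Let $M:X\rightrightarrows Y$ be a multimapping with closed graph between Banach spaces, let $(\overline x,\overline y)\in\operatorname{gph}M$, and let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\omega(0)=0$. Given reals $\alpha,\beta>0$, set $R:=\sqrt{\alpha^2+\beta^2}$ and $c:=\omega(R)$. Suppose that:*

*(i) $\beta>c$ and $B(\overline y,\beta)\subset M(B[\overline x,\alpha])$;*

*(ii) $\operatorname{gph}M$ is $C$-normally $\omega(\cdot)$-regular relative to $B\big((\overline x,\overline y),R\big)$.*

*Then, for every real $\gamma>\dfrac{\alpha+c}{\beta-c}$, there is $\delta>0$, depending only on $\alpha,\beta,c,\gamma$, such that*

$$d\big(x,M^{-1}(y)\big)\le\gamma\,d\big(y,M(x)\big)\quad\text{for all }x\in B(\overline x,\delta),\ y\in B(\overline y,\delta).$$

**Proof** We may assume that $(\overline x,\overline y)=(0,0)$. Put $G:=\operatorname{gph}M$. Since $\alpha+c<\gamma(\beta-c)$, we can fix reals $\sigma,b$ with $c<\sigma<b<\beta$, and then $\varepsilon>0$, such that

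$$\alpha+\sigma<\gamma(b-\sigma),\qquad c+\varepsilon\le\sigma,\qquad\sqrt{\alpha^2+b^2}+\varepsilon\le R.\tag{3.1}$$

We claim that, for all $(x,y_0)\in G$ and $y\in Y$,

$$\|x\|+\|y\|+(1+\gamma)\|y_0-y\|<\varepsilon\quad\Longrightarrow\quad d\big(x,M^{-1}(y)\big)\le\gamma\|y_0-y\|.\tag{3.2}$$

Let $x,y_0,y$ satisfy the left-hand inequality. The set $G$ is complete for the equivalent norm $|(h,k)|:=\max\{\|h\|,\frac{\alpha}{2b}\|k\|\}$. Theorem 2.2, applied on $G$ to $f(u,v):=\gamma\|v-y\|$ with starting point $(x,y_0)$, gives $z=(u,v)\in G$ such that

$$\gamma\|v-y\|+\|u-x\|\le\gamma\|y_0-y\|,\tag{3.3}$$

$$f(z)\le f(z')+|z'-z|\quad\text{for all }z'\in G.\tag{3.4}$$

By (3.3), we have $\|z\|_2\le\|u\|+\|v\|<\varepsilon$, and the claim follows if $v=y$.

Suppose that $v\ne y$, and write $y-v=\tau e$ with $\tau>0$ and $\|e\|=b$. By (i), there is $p=(w,e)\in G$ with $\|w\|\le\alpha$. Take any $q=(h,k)\in B(p,\sigma)$ and $t\in\,]0,\tau]$. From $\|h\|<\alpha+\sigma$ and $\|k\|<2b$ we get $|q|<\alpha+\sigma$. Moreover,

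$$\|v+tk-y\|=\|(t-\tau)e+t(k-e)\|\le\|v-y\|-t(b-\sigma).$$

The first inequality in (3.1) therefore gives

$$f(z+tq)+|tq|\le f(z)-t\gamma(b-\sigma)+t(\alpha+\sigma)<f(z).\tag{3.5}$$

By (3.4), $z+tq\notin G$ for all such $q$ and $t$. Hence the open ball $B(p,\sigma)$ does not meet $T^C(G;z)$. Let $z^\star$ be a functional of norm one separating them as in Theorem 2.1. Its supremum over the cone $T^C(G;z)$ is finite, hence zero, so

$$z^\star\in N^C(G;z)\quad\text{and}\quad\sigma\le\langle z^\star,p\rangle.\tag{3.6}$$

Now $\|p\|_2+\|z\|_2<R$ by (3.1), so $p$, $z$ and $p-z$ all lie in $B(0,R)$. Assumption (ii) and the monotonicity of $\omega$ yield

$$\sigma\le\langle z^\star,p-z\rangle+\langle z^\star,z\rangle<c+\varepsilon\le\sigma.$$

This contradiction proves (3.2).

It remains to choose the neighborhoods. Define $\delta$ by $\big(2+(1+\gamma)^2/\gamma\big)\delta=\varepsilon$, and let $\|x\|<\delta$ and $\|y\|<\delta$. Since $(2+\gamma)\delta<\varepsilon$, we may apply (3.2) to the point $(0,0)\in G$, which gives

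$$d\big(x,M^{-1}(y)\big)\le\|x\|+\gamma\|y\|<(1+\gamma)\delta.$$

Thus $d(x,M^{-1}(y))\le\gamma\|y_0-y\|$ for every $y_0\in M(x)$ with $\gamma\|y_0-y\|\ge(1+\gamma)\delta$. For every other $y_0\in M(x)$, the same inequality follows from (3.2) and the choice of $\delta$. Taking the infimum over $y_0\in M(x)$ ends the proof. □

The following corollary is [12, Theorem 4.1] with the upper semicontinuity of $\omega$ removed. We use the convention $1/{+\infty}:=0$.

**Corollary 3.1** *Let $M:X\rightrightarrows Y$ be a multimapping with closed graph between Banach spaces, let $\overline y\in M(X)$, and let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\omega(0)=0$. Let $\alpha,\beta\in\,]0,+\infty[$ and $\rho\in\,]0,+\infty]$ satisfy (1.3). Suppose that:*

*(i) $B(\overline y,\beta)\subset M(B[\overline x,\alpha])$ for every $\overline x\in M^{-1}(\overline y)$;*

*(ii) $\operatorname{gph}M$ is $C$-normally $\omega(\cdot)$-regular relative to $\bigcup_{\overline x\in M^{-1}(\overline y)}B\big((\overline x,\overline y),\sqrt{\alpha^2+\beta^2}\big)$.*

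*Then there are $\gamma\in\,]0,\rho[$ and $\delta>0$ such that, for every $\overline x\in M^{-1}(\overline y)$,*

$$d\big(x,M^{-1}(\overline y)\big)\le\gamma\,d\big(\overline y,M(x)\big)\quad\text{for all }x\in B(\overline x,\delta).$$

**Proof** With $c:=\omega(\sqrt{\alpha^2+\beta^2})$, inequality (1.3) reads $\beta-c>(\alpha+c)/\rho$. Hence $\beta>c$ and $(\alpha+c)/(\beta-c)<\rho$. Choose $\gamma$ strictly between these last two quantities, and apply Theorem 3.1 at each $(\overline x,\overline y)$ with $y=\overline y$. □

**Remark 3.1** If $X$ and $Y$ are Asplund spaces, both statements also hold under $L$-normal regularity, as in [12, Remark 4.3]. Only the derivation of (3.6) changes. By (3.4), the convex Lipschitz function $g:=f+|\cdot-z|$ attains its minimum over $G$ at $z$. Proposition 2.1, in the Asplund space $X\times Y$, and (3.5) give $z^\star\in N^L(G;z)$ with

$$\tau\langle z^\star,q\rangle\ge g(z)-g(z+\tau q)>0\quad\text{for all }q\in B(p,\sigma).$$

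Thus $z^\star\ne0$, and after normalization $\langle z^\star,p\rangle\ge\sigma$. ■

**Remark 3.2** The condition for metric regularity in [1], as reported in [12, (1.4)], is

$$\beta>\frac{3\alpha}\rho+\Big(1+\frac1\rho\Big)\,\omega\Big(\sqrt{4\alpha^2+(\beta-\alpha/\rho)^2}\Big).$$

For nondecreasing $\omega\ge0$, it implies (1.3) with $\beta-\alpha/\rho$ in place of $\beta$, and (1.2) persists for this smaller radius. Theorem 3.1 therefore also gives metric regularity, with a constant less than $\rho$, for closed $C$-normally $\omega(\cdot)$-regular graphs satisfying this condition and (1.2). ■

## 4 Metric Subregularity for Multimappings with Normally $\omega(\cdot)$-regular Values

The next statement contains [12, Theorem 5.1]. There, $\omega$ is also assumed upper semicontinuous, and the conclusion is metric subregularity with some common constant $\gamma\ge0$.

**Theorem 4.1** *Let $X$ be a normed space, $Y$ be a Banach (resp. Asplund) space and $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\omega(0)=0$. Let $M:X\rightrightarrows Y$ have closed and $C$-normally (resp. $L$-normally) $\omega(\cdot)$-regular values, and let $\overline y\in Y$. Let $\alpha,\beta>0$ and $\kappa\ge0$ be reals with $\beta>\kappa\alpha+\omega(\beta+\kappa\alpha)$. Suppose that, for every $\overline x\in M^{-1}(\overline y)$:*

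*(i) there is $\eta>0$ such that $\operatorname{exc}\big(M(w),M(x)\big)\le\kappa\|w-x\|$ for all $w\in B[\overline x,\alpha]$ and $x\in B[\overline x,\eta]$;*

*(ii) $B(\overline y,\beta)\subset M(B[\overline x,\alpha])$.*

*Then $M^{-1}(\overline y)$ is open. In particular, $M$ is metrically subregular at every $\overline x\in M^{-1}(\overline y)$ for $\overline y$ with constant $\gamma=0$.*

**Proof** We may assume that $\overline y=0$. Put $c:=\omega(\beta+\kappa\alpha)$ and fix $\varepsilon>0$ with $4\varepsilon<\beta-\kappa\alpha-c$. Let $\overline x\in M^{-1}(0)$, let $x\in B[\overline x,\eta]$ satisfy $\kappa\|x-\overline x\|<\varepsilon$, and put $S:=M(x)$. We must show that $0\in S$. By (i) and (ii),

$$d(0,S)<\varepsilon\quad\text{and}\quad d(y,S)<\kappa\alpha+\varepsilon\ \text{ for all }y\in B(0,\beta).\tag{4.1}$$

Apply Theorem 2.2 to $2\|\cdot\|$ on $S$, starting from a point of norm less than $\varepsilon$. We obtain $v\in S$ with $\|v\|<\varepsilon$ which minimizes $g:=2\|\cdot\|+\|\cdot-v\|$ over $S$.

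Suppose that $v\ne0$. Then $g(0)<g(v)$, so the normal $y^\star$ to $S$ at $v$ given by Proposition 2.1 is nonzero. Rescale it to have norm one. For $y\in B[0,\beta-2\varepsilon]$, use (4.1) to pick $s\in S$ with $\|y-s\|<\kappa\alpha+\varepsilon$. Then $\|s-v\|<\beta+\kappa\alpha$, and the normal regularity of $S$ gives

$$\langle y^\star,y\rangle=\langle y^\star,y-s\rangle+\langle y^\star,s-v\rangle+\langle y^\star,v\rangle\le\kappa\alpha+c+2\varepsilon.$$

Taking the supremum over $y$ yields $\beta-2\varepsilon\le\kappa\alpha+c+2\varepsilon$, contrary to the choice of $\varepsilon$. Hence $0=v\in S$. □

**Remark 4.1** If, in Theorem 4.1, the set $M^{-1}(\overline y)$ is also closed, then it is empty or equal to $X$, since $X$ is connected. This is the case in [12, Corollary 5.1], where $M$ is the translation of a fixed closed set by a Lipschitz mapping. ■
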